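# The depth of implicit multi-hop reasoning grows linearly, but only for about √n hops

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that answers a $k$-hop question in one forward pass is expected to need depth linear in $k$. Yao et al. (2025) prove this for a hand-built pair of relations, and observe a matching mechanism on randomly sampled facts. We determine what the sampled facts themselves require. Suppose there are $n$ entities per level, $k=o(n)$, the width is logarithmic, and attention does not depend on the queried entity. Then the necessary and sufficient depth is $\min\{k,\sqrt n\}$, up to logarithmic factors. For one-to-one relations it is $k$. We also evaluate the quantity behind their lower bound. With $R$ relation names, the logarithm of the number of distinct $k$-hop relations is asymptotic to $\Lambda\tanh(k\ln R/\Lambda)$, where $\Lambda=\sqrt{(n\ln R)/2}\,\ln n$.

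## 1 Introduction

A language model reasons implicitly when it combines memorized facts without writing down intermediate steps. Yao et al. (2025) train transformers on questions such as *Who is the teacher of the instructor of Jennifer?* and find that the last token retrieves the bridge entities in order, layer by layer. They support this finding with a theorem: if attention does not depend on the queried entity, some relations force the product of depth and width to grow linearly in the number of hops.

Their theorem and their experiments concern different relations. The theorem uses a cyclic shift and a map that changes a single entity, while the experiments use random maps. They note that some relations may allow shortcuts, which leaves a question about their own data: *How much depth does reasoning over randomly sampled facts need?*

We study their data generator with $n$ entities per level and a growing number of levels, and divide the question into three parts.

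- First, *can a narrow transformer use far fewer layers than hops?* It can. Logarithmic width and $O(\sqrt n\log n)$ layers suffice for any polynomial number of hops, with about as many parameters as facts (Theorem 4.1).

- Second, *is this the best possible?* Under their attention assumption it is, up to logarithmic factors, for $k=o(n)$. The lower bound holds even at 1% accuracy. For one-to-one relations the shortcut disappears (Theorem 5.1).

- Third, *how many different relations do the $R^k$ chains express?* This count drives their lower bound. We find its logarithm, including the leading constant, for every $k\le n$ (Theorem 6.1).

Layer-wise lookup is therefore nearly optimal for short chains and polynomially wasteful for long ones. At $k=n^{0.9}$, changing any one relation almost always changes the answer, yet about $n^{0.5}$ layers are enough.

## 2 Related work

**Depth for multi-hop reasoning.** The closest work is Yao et al. (2025), whose task and communication argument we use. For stored bijections, Ravfogel et al. (2026) give depth-$k$ constructions and a tradeoff between parameters and embedding size. Kohli et al. (2026) make their relations permutations to keep looped models from learning shortcuts. Theorem 5.1 gives a formal reason for that choice.

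Liu et al. (2023) simulate automata in $O(\log k)$ layers by storing whole transition tables at each token. Together with layer-wise lookup, this bounds depth times width by $\min\{k,n\}$ up to logarithms, the best earlier bound we know for this task. We replace $n$ by $\sqrt n$ and prove a matching lower bound. The results of Sanford et al. (2024) and Chen et al. (2024) concern functions supplied in the prompt.

**Merging paths.** The idea that a walk from a wrong start can merge with the right walk underlies Pollard's (1978) kangaroo method and the Kruskal count (Lagarias et al., 2009). Mytkowicz et al. (2014) use merging to parallelize finite-state machines, and Ullman and Yannakakis (1991) join short searches from random starts. Our construction adapts these ideas to causal attention.

A single composition of independent random maps becomes constant after order $n$ steps (Kingman, 1982; Goh et al., 2002). In a random automaton, a well-chosen word achieves this in $O(\sqrt n\log n)$ steps (Chapuy and Perarnau, 2023). Theorem 6.1 instead counts the functions expressed by all words of a given length.

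## 3 Task and model

### 3.1 Task description

**Facts.** Entities form disjoint *levels* $E_0,\dots,E_k$ of size $n$. There are $R\ge2$ relation names. For each hop $j$ and name $r$, we draw an independent uniformly random map $f_{j,r}:E_{j-1}\to E_j$. This is the profile sampling of Yao et al. with independent targets. Their datasets have five levels and $n\in\{50,100\}$. In the *one-to-one variant*, the maps are uniformly random bijections.

**Questions.** A *chain* $u=(r_1,\dots,r_k)$ expresses the relation $f_u=f_{k,r_k}\circ\dots\circ f_{1,r_1}$. We use the same notation for chains over any interval of hops. Let $F_k$ be the set of relations expressed by chains of length $k$.

A question is a pair $(u,e)$ with $e\in E_0$, and its answer is $f_u(e)$. The prompt lists $r_k,\dots,r_1$ and then $e$, with fixed filler words. We call the position of $r_j$ *token $j$*. Under causal masking it sees $r_j,\dots,r_k$. *Accuracy* is the fraction of all $nR^k$ questions answered correctly.

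We fix $R$ and let $n\to\infty$, with $k$ depending on $n$. "With high probability" (w.h.p.) refers to the draw of the facts. The transformer's weights may depend on the facts arbitrarily.

### 3.2 Transformers

A causal transformer has $L$ layers, $H$ heads, residual width $d$ and precision $p$. It is *query-independent* if its attention weights do not depend on $e$. They may depend on $u$. Our lower bounds use one property of such models.

**Fact 3.1** (Yao et al., 2025, Appendix A.1). *The output of a query-independent transformer is determined by $e$ and a message of $O(LpdH)$ bits that depends only on $u$.*

The message lists what each head carries from the tokens before $e$ to the last few positions. Feed-forward width does not enter the bound. Our constructions use softmax attention, ReLU feed-forward layers and absolute position embeddings, without normalization.

## 4 Transformers can skip ahead, because paths merge

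**Theorem 4.1** (Proof in Appendix A.1). *Let $n$ be large, $k\ge1$ and $0<\varepsilon<1$. With probability at least $1-1/n$, some query-independent transformer has accuracy at least $1-\varepsilon$, with $H=1$, $d,p=O(\log kn)$ and*
$$L=O\big(\min\{k,\ \sqrt n\,\log(kn/\varepsilon)\}\big).$$
*It reuses a constant number of distinct layers and has $O(knR\log kn)$ parameters.*

There are $knR$ facts, so the model has only logarithmically many parameters per fact.

**Relation tokens can work before the entity arrives.** Token $j$ guesses an entity at level $j-1$ and follows $r_j,r_{j+1},\dots$ from there. The guess is almost surely wrong. However, $\sqrt n$ guesses, each followed for $\sqrt n$ hops, have a constant chance that one merges with the true path, and a merged guess stays correct. The model links these path segments by pointer doubling. The last token then only has to walk far enough to join one of them.

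**The shortcut does not rely on forgetting early hops.** If we change $e$ or any one relation, the old and new paths meet at each later level with probability $1/n$. The answer therefore changes with probability at least $1-k/n$. For $k=o(n)$, every part of the question still matters.

## 5 Layer-wise lookup is nearly optimal, up to √n hops

**Theorem 5.1** (Proof in Appendix A.2). *Fix $\alpha\in(0,1]$ and let $k=o(n)$. W.h.p., every query-independent transformer with accuracy at least $\alpha$ satisfies*
$$LpdH=\Omega(\min\{k,\sqrt n\}).$$
*In the one-to-one variant, it satisfies $LpdH=\Omega(k)$.*

**The bounds match.** When $pdH$ is polylogarithmic, Theorems 4.1 and 5.1 determine the depth up to factors polylogarithmic in $n$. It is $\min\{k,\sqrt n\}$ for random maps and $k$ for random bijections, where layer-wise lookup gives the upper bound.

**Errors do not remove the cost.** Counting distinct relations, as Yao et al. do, constrains only models that are always correct. We show that chains differing in their first $c\sqrt n$ hops typically disagree on almost every entity. They form an error-correcting code, so one message can be useful for only a constant number of them.

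## 6 Composed relations multiply, but reach a ceiling

By Fact 3.1, perfect accuracy requires $LpdH=\Omega(\ln|F_k|)$. We evaluate this quantity. Put
$$h=\ln R,\qquad \sigma=\sqrt{2nh},\qquad \Lambda=\tfrac12\sigma\ln n .$$

**Theorem 6.1** (Proof in Appendix A.3). *For $1\le k\le n$, w.h.p.*
$$\ln|F_k|=(1+o(1))\,\Lambda\tanh(kh/\Lambda).$$

Thus $|F_k|=R^{(1-o(1))k}$ when $k\ll\sqrt n\ln n$. When $k\gg\sqrt n\ln n$, the count is $e^{(1+o(1))\Lambda}$ regardless of $k$.

**Why a hyperbolic tangent appears.** The following picture guides the proof. One hop keeps $x\sigma$ entities distinct with probability about $e^{-hx^2}$. Chains that keep them distinct therefore gain $h(1-x^2)$ nats of choice per hop. The arrangement of those entities can record only $\ln (x\sigma)!\approx\Lambda x$ nats about the remaining hops. Balancing the two, with $\ell$ hops remaining, gives $\Lambda\,dx/d\ell=h(1-x^2)$, so $x=\tanh(h\ell/\Lambda)$.

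**Perfect accuracy obeys the square-root law too.** The ceiling gives every composed relation a short name, which tokens can exchange.

**Corollary 6.2** (Proof in Appendix A.4). *Let $k\le n$ and $K=\min\{k,\sqrt n\ln n\}$. W.h.p., every query-independent transformer with accuracy 1 has $LpdH=\Omega(K)$, and there is one with $H=1$, $L,p=O(\log n)$ and $d=O(K+\log n)$.*

## 7 Conclusion

The depth cost of implicit reasoning depends on whether relations merge entities. For narrow query-independent transformers and $k=o(n)$, random one-to-one facts require nearly linear depth. Random many-to-one facts require it for about $\sqrt n$ hops, after which further hops are almost free. Benchmarks that use hop count to measure sequential computation should control for this difference.

## 8 Limitations

Our results concern what transformers can express. We do not show that training finds the shortcut. The experiments of Yao et al. have $k\le4<\sqrt n$, so they are consistent with our asymptotic results.

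The lower bounds inherit their query-independence assumption, and our proofs use independence between levels. The compact model of Theorem 4.1 may err on an $\varepsilon$ fraction of questions. The exact model of Corollary 6.2 uses feed-forward tables of size up to $e^{O(\Lambda)}$. We do not obtain compactness and exactness together.

## A Details for theoretical results

### A.1 Proof of Theorem 4.1

**Operations.** Each token holds a constant number of registers of $O(\log kn)$ bits, stored as 0/1 coordinates. Initially they contain the codes of its word and position. An entity's code includes its level. The following standard operations (cf. Giannou et al., 2023) take $O(1)$ layers each.

- *Read.* A token names a position at or before its own and copies a register from it. The attention score is $\lambda$ times the inner product of the $\pm1$ versions of the address and the position code. The named position leads by at least $2\lambda$. For a suitable $\lambda=O(\log kn)$, every bit is copied with error below $1/4$. The map $z\mapsto\mathrm{ReLU}(2z-\frac12)-\mathrm{ReLU}(2z-\frac32)$ removes the error.
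- *Table.* A function with $N$ possible inputs uses one hidden unit per input $a$, namely $\mathrm{ReLU}(1-\text{Hamming distance to }a)$.
- *Test and copy.* Equality is $\mathrm{ReLU}(1-\sum_i|a_i-a'_i|)$. A bit is copied conditionally by $\mathrm{ReLU}(a_i+\text{flag}-1)$.

A nonnegative coordinate $z$ is cleared by adding $-\mathrm{ReLU}(z)$. Precision $O(\log kn)$ suffices throughout. Idle tokens read themselves.

A token holding $x\in E_{j-1}$ *makes a hop* by looking up the position of token $j$, reading $r_j$, and looking up $f_{j,r_j}(x)$ in a table with $knR$ entries.

**Construction.** Set
$$\tau=\lfloor\sqrt{n/2}\rfloor,\qquad g=\lceil5\ln(kn/\varepsilon)\rceil,\qquad b=2\tau g.$$
If $k\le b$, the last token reads $e$ and makes $k$ hops.

Otherwise let $N=\lceil k/b\rceil$ and $c_i=\min\{ib,k\}$. For $1\le i<N$, block $B_i$ consists of the tokens $(i-1)b+1,\dots,ib$. Draw independent uniform guesses $z_j\in E_{j-1}$ and store them in a table. *Walker $j$* starts at $z_j$ and follows $r_j,r_{j+1},\dots$. The model runs four phases.

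1. Each token $j\in B_i$ follows its walker and records its positions $x_j$ at level $c_i$ and $y_j$ at level $c_{i+1}$. This takes at most $2b$ hops.
2. Each token $j\in B_i$ with $i\le N-2$ scans $B_{i+1}$ and points to some $j'$ with $x_{j'}=y_j$. Tokens without a match, and tokens in $B_{N-1}$, point to themselves.
3. For $\lceil\log_2k\rceil$ rounds, each token replaces its pointer by its target's pointer. It then stores its target's $y$ as its *result*.
4. The last token reads $e$ and makes $b$ hops. It scans all of $B_1$ and keeps the result of a token whose $x_j$ equals the entity it reached. The output layer scores entities by agreement with this code.

Token $j$ reads only tokens $j'\ge j$, so causality is respected. Only the last token computes with $e$, and its addresses follow a fixed schedule. The model is therefore query-independent.

Each phase repeats fixed groups of layers, with scans advancing their address by a table. The depth is $O(b+\log k)=O(b)$. There are $O(1)$ distinct layers of feed-forward width $O(knR)$, which gives the parameter count.

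**Correctness.** Fix a question with true path $e_0,\dots,e_k$. Say that $B_i$ *catches* the path if $x_j=e_{c_i}$ for some $j\in B_i$. Such a token also has $y_j=e_{c_{i+1}}$. If every block catches the path, the pointers from such a token in $B_1$ pass through such tokens in all later blocks. They end at a token with $y=e_k$, so the output is correct.

Reveal the true path, and split a block into $g$ windows of $2\tau$ hops. In each window, take the first $\tau$ walkers in turn. Reveal the first $\tau$ positions of each, including its start, and stop early if it lands on an already revealed position. Different windows use disjoint levels.

Each newly revealed position is uniform. Its level contains at most $\tau$ previously revealed positions, one of which is on the true path. Given the past, a walker therefore stops on the true path with probability at least
$$\sum_{i=0}^{\tau-1}\Big(1-\frac{i\tau}{n}\Big)\frac1n\ \ge\ \frac{\tau}{2n}.$$
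For large $n$, the block fails to catch the path with probability at most $e^{-g\tau^2/2n}\le e^{-g/5}\le\varepsilon/(kn)$.

Summing over blocks, the expected error rate is at most $\varepsilon/n$. By Markov's inequality it exceeds $\varepsilon$ with probability at most $1/n$ over the facts and guesses. Good guesses therefore exist with probability at least $1-1/n$ over the facts. ∎

### A.2 Proof of Theorem 5.1

Put $N=\lceil8/\alpha\rceil$, $\eta=N^{-2}$ and $\ell=\min\{k,\lfloor c\sqrt n\rfloor\}$, for a small constant $c>0$. Write a chain as $uw$, where $u$ has length $\ell$. Call $w$ *separating* if, for all $u\ne v$, the maps $f_{uw}$ and $f_{vw}$ agree on at most an $\eta$ fraction of $E_0$.

**A fixed suffix is separating w.h.p.** Let $\kappa$ be the probability that $f_w$ sends two independent uniform entities of $E_\ell$ to the same entity. Then $\mathbb E\kappa\le(k+1)/n=o(1)$. Condition on the maps after hop $\ell$, and assume $\kappa\le\eta/4$.

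Fix $u\ne v$, and let $a$ be the fraction of $E_0$ on which $f_{uw}$ and $f_{vw}$ agree. Put $M=\lfloor\eta n/(24\ell)\rfloor$. Then $\mathbb E a^M$ is the probability that they agree on $M$ independent uniform entities. Reveal these entities one at a time, with their paths under $u$ and $v$.

For each entity, draw independent uniform candidates for its at most $2\ell+1$ positions: one per level before the chains first differ, and two per level afterwards. Suppose no candidate equals an earlier revealed position or the other candidate at its level. Then all facts used are fresh, and we may take the candidates as the actual paths. This fails with probability at most $(2\ell+1)2M/n\le\eta/4$.

The two candidates at level $\ell$ are merged by $f_w$ with probability $\kappa$. Each entity thus gives agreement with conditional probability at most $\eta/2$. Hence
$$\Pr[a>\eta]\le\eta^{-M}\,\mathbb Ea^M\le2^{-M}.$$
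For small $c$ we have $R^{2\ell}2^{-M}\to0$, and a union bound over $u,v$ proves the claim.

**Counting messages.** By Markov's inequality, w.h.p. all but an $\alpha/2$ fraction of suffixes are separating. Take any model with accuracy at least $\alpha$. It has accuracy at least $\alpha/2$ on some separating suffix $w$. For at least $\alpha R^\ell/4$ prefixes $u$, it then answers $(uw,e)$ correctly for at least an $\alpha/4$ fraction of the entities $e$.

Suppose $N$ of these chains share a message in Fact 3.1, so that their outputs coincide. Their sets of correctly answered entities then have pairwise intersections of density at most $\eta$. The union of these sets has density at least $N\alpha/4-N^2\eta/2>1$, which is impossible.

There are thus at least $\alpha R^\ell/(4N)$ messages. Since also $LpdH\ge1$, we get $LpdH=\Omega(\ell)$.

**One-to-one relations.** Take $\ell=k$. If $u\ne v$, some bijection occurs in $f_u$ but not in $f_v$. Given all the other maps, $f_u$ is therefore a uniform bijection. It agrees with $f_v$ on at least $M=\lceil\eta n\rceil$ entities with probability at most $\binom nM(n-M)!/n!=1/M!$. Since $R^{2k}/M!\to0$, the empty suffix is separating w.h.p., and the same count applies. ∎

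### A.3 Proof of Theorem 6.1

By passing to subsequences, we may assume that $\theta=kh/\Lambda$ tends to $0$, to a positive constant, or to $\infty$. Fix $0<\delta\le\frac12$, which tends to zero at the end. Put
$$t=\lceil\sqrt n(\ln n)^{3/4}\rceil=o(\Lambda),\qquad x_j=\tanh\big(h(k-j)/\Lambda\big).$$
Note that $\sigma\ln\sigma=(1+o(1))\Lambda$. Comparing a monotone sum with its integral gives
$$h\sum_{i=1}^{j}(1-x_i^2)=\Lambda(x_0-x_j)+O(1).\tag{1}$$

A random map is injective on $s$ given entities with probability $q_s=\prod_{i<s}(1-i/n)$. We use the elementary bounds
$$e^{-s^2/(2(n-s))}\le q_s\le e^{-s(s-1)/(2n)},\qquad 1-q_s\le \frac{s^2}{2n}.\tag{2}$$

#### Upper bound

**Lemma A.1.** *W.h.p., every chain over $t$ consecutive hops has an image of size at most $(1+\delta)\sigma$. Consequently, the chains over any one interval of hops express at most $e^{(1+\delta+o(1))\Lambda}$ relations.*

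*Proof.* Let $s=\lceil\sqrt{n\ln n}\rceil$. Take a union bound over starting levels, chains and sets. The probability that some chain of $4s$ hops keeps $s$ entities distinct is at most
$$nR^{4s}n^{s}q_s^{4s}=e^{-(1-o(1))s\ln n}\to0.$$

Now consider a chain of $t$ hops whose first $4s$ hops leave fewer than $s$ entities. This image has at most $2^s$ subsets and is independent of the later maps. So the probability that some such chain keeps $s'=\lceil(1+\delta)\sigma\rceil$ entities distinct is at most
$$nR^t2^sq_{s'}^{\,t-4s}\le\exp\big(th(1-(1+\delta)^2+o(1))\big)\to0,$$
where we used $s=o(t)$.

Over an interval of at least $2t$ hops, a relation is determined by the first $t$ names, the last $t$ names, and a map between the images of these two subchains. This leaves at most $R^{2t}(2\sigma)^{(1+\delta)\sigma}$ possibilities. Shorter intervals have at most $R^{2t}$ chains. ∎

The lemma gives the upper bound when $\theta\to\infty$, and $|F_k|\le R^k$ gives it when $\theta\to0$. It remains to treat $k=\Theta(\Lambda)$.

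Let $\rho_i$ be the image size after the first $i$ hops of a chain. Call a chain of length $j\ge t$ *wide* if $\rho_t\le2\sigma$ and $\rho_i>\sigma x_i+1$ for all $t\le i<j$.

In a wide chain, the image shrinks at no more than $2\sigma$ of the steps after hop $t$. These steps can be chosen in $e^{O(\sqrt n\ln\ln n)}=e^{o(\Lambda)}$ ways. At each other step $i\to i+1$, the map must be injective on the current image. By (2), this has conditional probability at most $e^{-hx_i^2}$.

Omitting the first $t$ steps and the shrinking steps changes the exponent by $o(\Lambda)$. By (1), the expected number of wide chains of length $j$ is therefore at most
$$R^j\exp\Big(-h\sum_{i=1}^jx_i^2+o(\Lambda)\Big)=e^{\Lambda(x_0-x_j)+o(\Lambda)}.$$
Markov's inequality, with a factor $n^2$, makes this a bound for all $j$ simultaneously w.h.p.

For a full chain, let $j$ be the first index in $[t,k-t]$ with $\rho_j\le\sigma x_j+1$, or $j=k-t$ if there is none. By Lemma A.1, its prefix of length $j$ is wide. Its relation is determined by this prefix, its last $t$ names and, if $j<k-t$, a map from at most $\sigma x_j+1$ known entities to at most $2\sigma$ known entities. Hence
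$$|F_k|\le\sum_j e^{\Lambda(x_0-x_j)+o(\Lambda)}\,R^t\,(2\sigma)^{\sigma x_j+1}=e^{\Lambda x_0+o(\Lambda)}.$$
Since $x_0=\tanh\theta$, this is the upper bound.

#### Lower bound

We count chains that keep a prescribed number of entities distinct, and then show that few of them express the same relation. The first step is a second-moment argument of the kind used for directed polymers (Bolthausen, 1989).

Let $m=\lceil\sqrt{n/\ln n}\rceil$. A *schedule* is a sequence of multiples of $m$ with
$$(1-\delta)\sigma\ge s_0=s_1\ge s_2\ge\dots\ge s_k\ge m,\qquad\sum_js_j^2=o(n^2).$$
Start walkers at a tuple $X$ of $s_0$ distinct entities in $E_0$. A chain *survives* if, for every $j$, the first $s_j$ walkers are distinct after hop $j$. Survival from a tuple of $s_i$ distinct entities at level $i$ is defined in the same way. A *uniform tuple* is uniform among tuples of distinct entities.

The expected number of chains of length $i$ that survive is
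$$\mu_i=\prod_{j=1}^iRq_{s_j}.$$
By (2), there is a constant $\beta<1$ such that $1/(Rq_s)\le\beta$ for all $s\le(1-\delta)\sigma$ and large $n$. In particular, $\mu_i$ increases with $i$.

**Lemma A.2.** *Start from two independent uniform $s_i$-tuples at level $i$. The expected number of pairs of chains over hops $i+1,\dots,k$ that survive from the respective tuples is at most $(1+o(1))(\mu_k/\mu_i)^2$, uniformly in $i$.*

*Proof.* Consider hop $j$ and write $s=s_j$. Suppose the two sets occupied by the first $s$ walkers share $\omega$ entities.

- If the two names differ, both sets stay distinct with probability $q_s^2$. Given this, their images are independent uniform $s$-sets.
- If the names agree, both stay distinct with probability $q_s^2/q_\omega$. Given this, the images consist of $\omega$ shared entities and two independent uniform $(s-\omega)$-subsets of the other $n-\omega$ entities.

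The new overlap is thus $\xi$ in the first case and $\omega+\xi$ in the second, where $\xi$ is hypergeometric with mean at most $s^2/n$. A convex function has no larger expectation under a hypergeometric law than under the corresponding binomial law (Hoeffding, 1963, Theorem 4). So for $\gamma>0$,
$$\mathbb Ee^{\gamma\xi}\le\varphi:=\exp\big((e^\gamma-1)s^2/n\big).$$

Since $s^2/n\le2h$, we can fix $\gamma$ so that $\beta\varphi\le\beta':=(1+\beta)/2$ at every hop. Define
$$A=\frac1{\gamma^2(1-\beta')},\qquad V(\omega)=1+\frac An(e^{\gamma\omega}-1).$$
Take the expectation of $V(\text{new overlap})$ on the event that both sets stay distinct. Sum it over the $R^2$ pairs of names and divide by $(Rq_s)^2$. The result is at most
$$\Big(1-\frac1R\Big)\Big(1+\frac An(\varphi-1)\Big)+\frac1{Rq_\omega}\Big(1+\frac An(\varphi e^{\gamma\omega}-1)\Big).$$

The terms without $A$ sum to
$$1+\frac{1-q_\omega}{Rq_\omega}\le1+\frac{\omega^2}{2n}\le1+(1-\beta')\frac An(e^{\gamma\omega}-1).$$
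The terms with $A$ sum to at most $\beta'\frac An(e^{\gamma\omega}-1)+\frac{2A}n(\varphi-1)$. The total is therefore at most $V(\omega)(1+O(s^2/n^2))$.

Passing from $s_j$ to $s_{j+1}$ walkers cannot increase the overlap, so we can iterate this bound. Initially $\mathbb EV=1+O(1/n)$, and always $V\ge1$. The lemma follows from $\sum_js_j^2=o(n^2)$. ∎

**Lemma A.3.** *For any schedule, w.h.p.*
$$\frac1{|F_k|}\le\frac{1+o(1)}{\mu_k}+\exp\Big(o(\Lambda)-\min_{1\le i\le k}\big(\ln\mu_i+\Lambda s_i/\sigma\big)\Big).$$

*Proof.* Call a surviving chain *balanced* if at most $t$ pairs of its $s_0$ walkers end at the same entity. Let $W_X$ count the balanced chains. Let $C_X$ count the ordered pairs $u\ne v$ of balanced chains with $f_u(X)=f_v(X)$. Let $W$ and $C$ be the averages of these counts over $X$.

Cauchy–Schwarz gives $W_X^2\le|F_k|(W_X+C_X)$. Averaging and applying Jensen's inequality,
$$\frac1{|F_k|}\le\frac1W+\frac C{W^2}.\tag{3}$$

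*Estimating $W$.* The number of surviving chains, averaged over $X$, has mean $\mu_k$. By Lemma A.2 with $i=0$ and Chebyshev's inequality, it is $(1+o(1))\mu_k$ w.h.p. We show that few of these chains are unbalanced.

Fix $X$ and a chain, and condition on survival. The probability of surviving the later hops does not depend on the current positions. So the map at hop $j$ is uniform among maps injective on the positions of the first $s_j$ walkers.

Call a walker *exposed* at hop $j$ if it occupies none of these positions. Its next position is then uniform and independent of the images of all other entities. With probability $m/n$ it joins one of the first $m$ walkers and is never exposed again. Each walker is thus exposed at most $n/m$ times in expectation.

Two separate walkers can merge only when one is exposed, and then do so with probability $1/n$. They therefore end together with probability at most $2/m$. The expected number of such pairs is at most $\sigma^2/m=o(t)$, so the chain is unbalanced with conditional probability $o(1)$. Markov's inequality now gives $W=(1+o(1))\mu_k$ w.h.p.

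*Estimating $C$.* Consider pairs of chains that first differ at hop $i$. The expected number of their prefix pairs that survive through hop $i$ is at most $\mu_{i-1}R^2q_{s_i}^2\le R\mu_i$. Given this survival, the first $s_i$ walkers of the two chains form independent uniform tuples $Y,Y'$ at level $i$.

Split the indices $1,\dots,s_i$ into consecutive groups of size $m$. Let $\Gamma$ be the group of permutations preserving each of them, so that
$$|\Gamma|=(m!)^{s_i/m}\ge(m/e)^{s_i}\ge e^{\Lambda s_i/\sigma-o(\Lambda)}.$$
Reordering $Y'$ by a uniform element of $\Gamma$ preserves its joint law with $Y$ and the later maps. It also preserves survival, since every $s_j$ is a multiple of $m$.

Fix the two continuations, the later maps, $Y$ and $Y'$. Let $b_y$ count the walkers from $Y$ that end at entity $y$. If the first chain is balanced, the number of reorderings that make the two final tuples equal is at most
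$$\prod_yb_y!\le\exp\sum_y\binom{b_y}2\le e^t.$$

Applying Lemma A.2 to the continuations, for large $n$,
$$\mathbb EC\le\sum_{i=1}^kR\mu_i\cdot2\Big(\frac{\mu_k}{\mu_i}\Big)^2e^{\,t-\Lambda s_i/\sigma+o(\Lambda)}.$$
W.h.p. $C\le n\,\mathbb EC$. Since $k\le n$ and $t=o(\Lambda)$, substituting into (3) proves the lemma. ∎

**Choosing the schedule when $\theta\to0$.** Take $s_j=m\lfloor\delta\sigma/m\rfloor$ for all $j$. This is a schedule because $k=o(\Lambda)$. The second term in Lemma A.3 is at most $e^{-(\delta-o(1))\Lambda}=o(R^{-k})$, while $\mu_k\le R^k$. So $|F_k|\ge(1-o(1))\mu_k$, and (2) gives
$$\ln|F_k|\ge(1-\delta^2-o(1))\,kh.$$
In this case $kh=(1+o(1))\Lambda\tanh\theta$.

**Choosing the schedule otherwise.** Let $k'=\min\{k,\lceil\Lambda\ln\ln n\rceil\}$ and $x'_j=\tanh(h\max\{k'-j,0\}/\Lambda)$. For $j\ge1$, take
$$s_j=m\max\big\{1,\lfloor(1-\delta)\sigma x'_j/m\rfloor\big\}.$$
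This is a schedule because $\sum_{j\ge1}s_j^2\le k'\sigma^2+nm^2=o(n^2)$.

By (2), $-\ln q_{s_j}\le h(x'_j)^2+O(1/\ln n)$. Applying (1) with $k'$ in place of $k$ gives
$$\ln\mu_i\ge\Lambda(x'_0-x'_i)-o(\Lambda)$$
for $i\le k'$. The bound extends to $i>k'$ because $\mu_i$ increases. We also have $\Lambda s_i/\sigma\ge(1-\delta)\Lambda x'_i-o(\Lambda)$.

Lemma A.3 now yields $\ln|F_k|\ge(1-\delta)\Lambda x'_0-o(\Lambda)$, and $x'_0=\tanh\theta-o(1)$. Letting $\delta\to0$ in the upper and lower bounds proves Theorem 6.1. ∎

### A.4 Proof of Corollary 6.2

With accuracy 1, different relations need different messages in Fact 3.1. Theorem 6.1 gives $\ln|F_k|=\Theta(K)$, which proves the lower bound.

For the construction, number the relations expressed over each interval of hops. By Lemma A.1 and the trivial bound $R^k$, each number has $O(K)$ bits. We run the doubling scheme of Liu et al. (2023) on these numbers.

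After round $i$, token $j$ holds the number of the relation over hops $j,\dots,\min\{j+2^i-1,k\}$. In the next round it reads token $j+2^i$, if that token exists, and combines the two numbers by a table that also receives $j$. After $\lceil\log_2k\rceil$ rounds, the last token reads token 1 and $e$, and obtains $f_u(e)$ from a final table.

All addresses are fixed. The operations of Appendix A.1, with registers of $O(K+\log n)$ bits, give the stated $L$, $p$, $d$ and $H$. ∎
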